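\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[The Cauchy maximum likelihood estimator]{The exact distribution of the Cauchy maximum likelihood estimator and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62E15, 62F10, 62E20, 60F10, 26E60}
\keywords{Cauchy distribution; maximum likelihood estimator; harmonic mean; random flight; large deviations; unbiased estimation}

\begin{abstract}
We consider the maximum likelihood estimator of the location $\mu$ and the scale $\sigma$ of the Cauchy distribution.
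Its distribution has been known explicitly for samples of size three and four.
We determine it for every sample size $n\ge3$: the tail probability is exactly $n$ times a small ball probability for a complex-valued harmonic mean of $n-1$ observations.
We deduce that the expansions in $1/n$ of the variance, the Kullback--Leibler risk and the Bartlett factor converge, and we sum them in closed form with exponentially small errors.
We also prove a conjecture of Akaoka, Okamura and Otobe on the large deviations of the estimator.
Finally, we show that the smallest variance which an unbiased estimator of $\mu+\sigma i$ can have at a given parameter is $4\sigma^2/(n-2)$.
Compared with this bound, maximum likelihood asymptotically loses exactly one observation.
\end{abstract}

\maketitle

\section{Introduction}

The Cauchy distribution is the standard test case for statistical methods under heavy tails.
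For a normal sample, the law of the maximum likelihood estimator (MLE) of location and scale is known for every sample size $n$, and exact inference rests on it.
For a Cauchy sample, the corresponding theory has stopped at $n=4$.
McCullagh \cite{McC} found the density of the MLE $\hat\gamma_n$ of $\gamma=\mu+\sigma i$ for $n=3,4$, and gave an approximation for $n\ge5$.
The sizes $3$ and $4$ are also those for which the estimator itself has a known formula \cite{Fer}.
For $n=5,6,7$ it cannot be written in radicals \cite{OO}.

Akaoka, Okamura and Otobe \cite{AOO1,AOO2} proposed complex-valued quasi-arithmetic means, in particular power means, as tractable substitutes.
These are explicit functions of sums of independent and identically distributed (i.i.d.) random variables, and many of them are unbiased, but they are not efficient.
In this paper we show that one of them, the harmonic mean, also gives the finite-sample theory of the MLE.

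Our first contribution is the exact distribution of $\hat\gamma_n$ for every $n\ge3$.
The argument of $(\hat\gamma_n-\gamma)/(\hat\gamma_n-\overline\gamma)$ is uniform and independent of the modulus, and we show that
\[
P\left(\left|\frac{\hat\gamma_n-\gamma}{\hat\gamma_n-\overline\gamma}\right|>r\right)=n\,P\left(|\eta_1+\dots+\eta_{n-1}|<1\right),
\]
where the $\eta_j$ are i.i.d.\ circular Cauchy random variables with mean $r$.
The right hand side is an explicit double integral for every $n$.

Our second contribution is to sum the asymptotic expansion of the variance:
\[
\Var(\hat\gamma_n)=\frac{4\sigma^2}{n}\left(\frac{2}{1+\sqrt{1-4/n}}\right)^3+O(e^{-cn}).
\]
We obtain formulas of the same accuracy for the Kullback--Leibler risk and the mean of the likelihood ratio statistic.
Outside exponential families, such expansions are usually computed term by term, and there is no general reason for them to converge.

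We give two applications.
First, we prove that $(\hat\gamma_n)_n$ has the large deviation rate conjectured in \cite{AOO3}, and that this rate is strictly smaller than the Kullback--Leibler divergence.
Second, we compare the MLE with all unbiased estimators.
We show that the Cram\'er--Rao bound $4\sigma^2/n$ used in \cite{AOO1,AOO2} can be replaced by $4\sigma^2/(n-2)$, which is sharp, whereas the variance of the MLE is $4\sigma^2/(n-3+O(n^{-2}))$.
We also give an explicit estimator which is unbiased and asymptotically efficient, and whose variance is known exactly for every $n\ge4$.

Section \ref{sec:bkgd} explains the ideas and reviews earlier work.
Section \ref{sec:law} fixes the notation and proves the first main result, Theorem \ref{thm:law}.
The second main result, Theorem \ref{thm:var}, is proved in Section \ref{sec:var}.
Sections \ref{sec:ldp} and \ref{sec:unb} contain the applications.

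\section{Background}\label{sec:bkgd}

\subsection{Motivations}

For $\theta$ in the upper-half plane $\mathbb H$, the complex-valued harmonic mean of a sample $X_1,\dots,X_n$ is
\begin{equation}\label{eq:Q}
Q_n(\theta):=\overline\theta+\left(\frac1n\sum_{j=1}^n\frac1{X_j-\overline\theta}\right)^{-1}.
\end{equation}
It is the power mean of \cite{AOO2} with $p=-1$ and $\alpha=-\overline\theta$.
The MLE is the unique fixed point of the random map $Q_n$; see \cite{OO} and \cite[Section 7.1]{AOO2}.
The value of $Q_n$ at one point is easy to study, but its fixed point depends on the whole map.
We ask whether the law of the fixed point can be recovered from the laws of single values.

For a real parameter and a monotone estimating equation the answer is classical: the root exceeds $t$ precisely when the estimating function has a given sign at $t$.
In the plane, the sign has to be replaced by a winding number along a circle.
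This still involves infinitely many values of the map.
However, the model is invariant under hyperbolic rotations about $\gamma$, so moving the parameter along the circle is the same as moving all observations in the opposite direction.
After taking expectations, we can move one observation at a time.
Each then traces a unit circle, which surrounds the origin precisely when the other $n-1$ terms have a sum of modulus less than one.

\subsection{Related works}

\subsubsection{Maximum likelihood}

Copas \cite{Cop} showed that the joint likelihood is unimodal; see \cite{AMR} for the approach by geodesic convexity.
Haas, Bain and Antle \cite{HBA} gave tables for inference based on the MLE, and Vrbik \cite{Vrb} used Edgeworth approximations.
The systematic use of the M\"obius group, and the unbiasedness of the MLE, are due to McCullagh \cite{McC}.
There are general formulas for the density of an MLE in terms of a conditional expectation or an integral over a submanifold of the sample space \cite{Sko,HA}.
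To our knowledge, they have not led to the results below.
In \cite{AOO3}, the Bahadur efficiency of the MLE is proved, which concerns the large deviation rate in the limit of small deviations, and the full rate function is conjectured.

The same statistic appears under other names.
It is the conformal barycenter \cite{DE} of points on a circle, and it is Tyler's estimator of shape in dimension two \cite{KT}.
Hence Theorem \ref{thm:law} also gives the law of Tyler's estimator for every bivariate elliptical density with known center.

\subsubsection{Random flights}

A planar walk with $n-1\ge2$ independent uniform unit steps ends in the unit disc with probability $1/n$.
This is the theorem of Kluyver \cite{Klu}, also named after Rayleigh; see \cite{Ber}.
It is the case $r\to0$ of our formula.
The device of averaging a winding number one coordinate at a time comes from Weyl's work on mean motion \cite{Wey}.
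Our observation is that it applies to a likelihood equation.

\subsubsection{Unbiased and recursive estimators}

The general theory of locally best unbiased estimators is due to Barankin \cite{Bar}.
Our lower bound is a bound of Bhattacharyya type \cite{Bha} in which only holomorphic derivatives are used, and the extremal estimator is a Dirichlet average in the sense of Carlson \cite{Car}.
The recursive estimator in Section \ref{sec:unb} is a natural gradient method along geodesics \cite{Ama,Bon}.
The asymptotic efficiency of such methods is well known.
The new point is that, for the Cauchy distribution, the variance satisfies a closed recursion.

\section{Distribution of the maximum likelihood estimator}\label{sec:law}

We begin with notation.
Let $\mathbb D$ be the open unit disc, $\mathbb T$ the unit circle, $\omega$ the uniform probability measure on $\mathbb T$, and $dA$ the Lebesgue measure on $\mathbb C$.
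For a complex-valued random variable, $\Var(Y):=E[|Y-E[Y]|^2]$.
Let $X_1,X_2,\dots$ be i.i.d.\ with density $p_\gamma(x)=\sigma/(\pi|x-\gamma|^2)$, where $\gamma=\mu+\sigma i\in\mathbb H$.
For $\theta\in\mathbb H$, let
\[
\phi_\theta(x):=\frac{x-\theta}{x-\overline\theta},\qquad
\rho(\theta,\gamma):=|\phi_\theta(\gamma)|,\qquad
\chi(\theta,\gamma):=\frac{\rho(\theta,\gamma)^2}{1-\rho(\theta,\gamma)^2}.
\]
The functions $\rho$ and $\chi$ are symmetric and M\"obius invariant.
For $z\in\mathbb D$, the circular Cauchy distribution $C^*(z)$ is $K_z\,d\omega$, where
\[
K_z(\zeta):=\frac{1-|z|^2}{|\zeta-z|^2},\qquad \zeta\in\mathbb T.
\]
Its $k$-th moment is $z^k$ for $k\ge0$.

We use the following standard facts \cite{McC}.
The variable $\phi_\theta(X_1)$ follows $C^*(\phi_\theta(\gamma))$.
In particular, $\zeta_j:=\phi_\gamma(X_j)$ are i.i.d.\ with law $\omega$, and $(z-\zeta_j)/(1-\overline z\zeta_j)$ follows $C^*(z)$.
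If $z=\phi_\gamma(\theta)$, then $p_\theta(X_j)/p_\gamma(X_j)=K_z(\zeta_j)$.
Hence the Kullback--Leibler divergence is, as in \cite{CN},
\begin{equation}\label{eq:KL}
\KL(\gamma,\theta)=-\int\log K_z\,d\omega=-\log(1-|z|^2).
\end{equation}

Let $Z_n:=\phi_\gamma(\hat\gamma_n)$ and $\chi_n:=\chi(\hat\gamma_n,\gamma)$.
Since $Z_n$ maximizes $\prod_{j\le n}K_z(\zeta_j)$, its law is rotation invariant.
Therefore the law of $|Z_n|=\rho(\hat\gamma_n,\gamma)$ determines the law of $\hat\gamma_n$.
We also note that
\begin{equation}\label{eq:inverse}
\phi_\gamma^{-1}(z)=\gamma+2\sigma i\sum_{k\ge1}z^k .
\end{equation}
By averaging over circles, if $T$ is $\mathbb H$-valued, $\phi_\gamma(T)$ has a rotation invariant law and $E[\chi(T,\gamma)]<+\infty$, then
\begin{equation}\label{eq:isotropic}
E[T]=\gamma,\qquad \Var(T)=4\sigma^2E[\chi(T,\gamma)],
\end{equation}
and $\Re T$ and $\Im T$ are uncorrelated with equal variances.

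\begin{Thm}[exact distribution]\label{thm:law}
Let $n\ge3$ and $0<r<1$, and let $\eta_1,\eta_2,\dots$ be i.i.d.\ with law $C^*(r)$. Then
\begin{equation}\label{eq:law}
P\left(\rho(\hat\gamma_n,\gamma)>r\right)=n\,P\left(|\eta_1+\dots+\eta_{n-1}|<1\right).
\end{equation}
Equivalently, for every $\theta\in\mathbb H\setminus\{\gamma\}$,
\[
P\left(\rho(\hat\gamma_n,\gamma)>\rho(\theta,\gamma)\right)=n\,P\left(\rho(Q_{n-1}(\theta),\theta)<\frac1{n-1}\right).
\]
\end{Thm}

The two forms are equivalent because $\phi_\theta(Q_m(\theta))=\frac1m\sum_{j\le m}\phi_\theta(X_j)$.
Below, $J_k$ is the Bessel function of the first kind.

\begin{Cor}\label{cor:law}
Let $n\ge3$ and $0<r<1$.\\
(i) Let $\psi_r(s,\alpha):=J_0(s)+2\sum_{k\ge1}(ir)^kJ_k(s)\cos k\alpha$. Then
\[
P\left(\rho(\hat\gamma_n,\gamma)>r\right)=\frac n{2\pi}\int_0^\infty\!\!\int_0^{2\pi}J_1(s)\,\psi_r(s,\alpha)^{n-1}\,d\alpha\,ds .
\]
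(ii) $P\left(\rho(\hat\gamma_n,\gamma)>r\right)\le2n(1-r^2)^{(n-2)/2}$.\\
(iii) $E[\chi_4]=1$, and $E[\chi_n]<+\infty$ for $n\ge5$.
\end{Cor}

\begin{Rem}
(i) The set $\{\theta:\rho(\hat\gamma_n,\theta)\le r\}$ is a Euclidean disc.
Its center is $\Re\hat\gamma_n+i\frac{1+r^2}{1-r^2}\Im\hat\gamma_n$ and its radius is $\frac{2r}{1-r^2}\Im\hat\gamma_n$.
Thus we obtain confidence discs of exact level for every $n\ge3$.
The discs in \cite{AOO2} are asymptotic.\\
(ii) For $n=3$, the event on the right of \eqref{eq:law} is $|\arg(\eta_1\overline{\eta_2})|>2\pi/3$, and $\eta_1\overline{\eta_2}$ follows $C^*(r^2)$.
Hence $P(\chi_3>x)=\frac6\pi\arctan\frac1{\sqrt3(1+2x)}$, which recovers the case $n=3$ of \cite{McC}.
\end{Rem}

We prove Theorem \ref{thm:law} for a penalized likelihood, since this is needed in Section \ref{sec:var}.
For $\tau\ge0$ and $z\in\mathbb D$, let
\[
\ell_\tau(z):=\sum_{j=1}^n\log K_z(\zeta_j)+\tau\log(1-|z|^2),\qquad
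V(z):=\sum_{j=1}^n\frac{z-\zeta_j}{1-\overline z\zeta_j}+\tau z .
\]
Then $V=-(1-|z|^2)\,\partial\ell_\tau/\partial\overline z$.

\begin{Lem}\label{lem:wind}
Let $n\ge3$ and let $\zeta_1,\dots,\zeta_n$ be distinct.
Then $V$ has a unique zero $Z_{n,\tau}$ in $\mathbb D$, and it is the maximizer of $\ell_\tau$.
The winding number of $V$ about $0$ along $|z|=r$ is $1$ if $r>|Z_{n,\tau}|$ and $0$ if $r<|Z_{n,\tau}|$.
\end{Lem}

\begin{proof}
Along a hyperbolic geodesic with arc length $s$, the function $1/K_z(\zeta)$ has the form $Ae^s+Be^{-s}$ with $A,B\ge0$, and $AB>0$ unless $\zeta$ is an endpoint.
This is seen by mapping the geodesic to the imaginary axis of $\mathbb H$.
Hence $\log K_z(\zeta)$ is concave in $s$, and strictly so unless $\zeta$ is an endpoint.
By \eqref{eq:KL}, $\log(1-|z|^2)$ is also concave in $s$.
Since $n\ge3$, $\ell_\tau$ is strictly concave along every geodesic.
Thus $V$ has at most one zero, and a zero is the maximizer.

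We have
\[
|V(z)-(n+\tau)z|\le\sum_{j=1}^n\frac{1-|z|^2}{|\zeta_j-z|}.
\]
Each term is at most $2$, and $z$ can be close to at most one $\zeta_j$.
Hence the sum is at most $2+o(1)$ as $|z|\to1$, and the winding number is $1$ for $r$ close to $1$.
So a zero exists, and the rest follows by homotopy invariance.
\end{proof}

Since $Z_{n,0}=Z_n$, Theorem \ref{thm:law} is the case $\tau=0$ of the following.

\begin{Prop}\label{prop:law}
Let $n\ge3$, $\tau\ge0$ and $0<r<1$, and let $\eta_j$ be as in Theorem \ref{thm:law}. Then
\[
P(|Z_{n,\tau}|>r)=n\,P(|\eta_1+\dots+\eta_{n-1}+\tau r|<1).
\]
\end{Prop}

\begin{proof}
Write $\zeta_j=e^{it_j}$, so that $t=(t_1,\dots,t_n)$ is uniform on $(\mathbb R/2\pi\mathbb Z)^n$. Let
\[
g(s):=\frac{r-e^{is}}{1-re^{is}},\qquad G(t):=\sum_{j=1}^ng(t_j)+\tau r .
\]
The curve $g$ goes once around $\mathbb T$ in the positive direction, and $g(t_j)$ follows $C^*(r)$.

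We first check that $E[1/|G(t)|]<+\infty$.
Since $K_r$ is bounded, it suffices to bound $E[1/|b+\sum_j\zeta_j|]$ for $b\in\mathbb C$.
We use the identities
\[
(\varepsilon^2+y^2)^{-1/2}=\int_0^\infty e^{-\varepsilon s}J_0(sy)\,ds,\qquad
E[J_0(s|b+\zeta_1|)]=J_0(s|b|)J_0(s).
\]
Letting $\varepsilon\to+0$, we get $E[1/|b+\sum_j\zeta_j|]\le\int_0^\infty|J_0(s)|^3ds<+\infty$.

Let $\mathbf 1:=(1,\dots,1)$. We have $V(re^{i\alpha})=e^{i\alpha}G(t-\alpha\mathbf 1)$.
If $|Z_{n,\tau}|=r$, then the smooth function $\alpha\mapsto G(t-\alpha\mathbf 1)$ has a zero, so its reciprocal is not integrable.
By Fubini's theorem, this has probability zero.
Otherwise, computing the winding number in Lemma \ref{lem:wind} gives
\[
\mathbf 1_{\{|Z_{n,\tau}|>r\}}=\frac1{2\pi i}\int_0^{2\pi}\sum_{j=1}^n\frac{g'(t_j-\alpha)}{G(t-\alpha\mathbf 1)}\,d\alpha .
\]
Since $t-\alpha\mathbf 1$ has the same law as $t$, Fubini's theorem and symmetry yield
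\[
P(|Z_{n,\tau}|>r)=\frac ni\,E\left[\frac{g'(t_n)}{G(t)}\right]
=n\,E\left[\frac1{2\pi i}\int_0^{2\pi}\frac{g'(s)}{g(s)+S}\,ds\right],
\]
where $S:=\sum_{j<n}g(t_j)+\tau r$.
The inner integral converges absolutely almost surely, so $P(|S|=1)=0$.
The expression in brackets is the winding number of $\mathbb T$ about $-S$, which is $\mathbf 1_{\{|S|<1\}}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
(i) By the Jacobi--Anger expansion, $\psi_r(s,\alpha)$ is the characteristic function of $\eta_1$ at the point $se^{i\alpha}\in\mathbb R^2$.
It is $O(s^{-1/2})$ uniformly in $\alpha$, by stationary phase.
The Fourier transform of $\mathbf 1_{\mathbb D}$ is $2\pi J_1(s)/s$.
Hence the integral converges absolutely.
Since $P(|S|=1)=0$, the formula follows from \eqref{eq:law} by Gaussian smoothing and Fourier inversion.

(ii) By convexity, $E[e^{-\lambda\Re\eta_1}]\le\cosh\lambda-r\sinh\lambda$.
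Choose $\lambda$ with $\tanh\lambda=r$.
Then $\lambda\ge r$, $e^\lambda\le2(1-r^2)^{-1/2}$, and
\begin{equation}\label{eq:mgf}
E[e^{-\lambda\Re\eta_1}]\le(1-r^2)^{1/2}.
\end{equation}
By Markov's inequality, for $m\ge1$ and $\tau\ge0$,
\begin{equation}\label{eq:chernoff}
P(|\eta_1+\dots+\eta_m+\tau r|<1)\le2(1-r^2)^{(m-1)/2}e^{-\tau r^2}.
\end{equation}

(iii) We have
\begin{equation}\label{eq:layer}
E[\chi_n]=\int_0^1\frac{P(|Z_n|^2>u)}{(1-u)^2}\,du ,
\end{equation}
which is finite for $n\ge5$ by (ii).
For $n=4$, \eqref{eq:law} turns \eqref{eq:layer} into
\[
E[\chi_4]=\frac1\pi E\left[\int_\Omega\frac{4\,dA(z)}{(1-|z|^2)^2}\right],\qquad
\Omega:=\Bigl\{z\in\mathbb D:\Bigl|\sum_{j=1}^3\frac{z-\zeta_j}{1-\overline z\zeta_j}\Bigr|<1\Bigr\}.
\]
If three points of $\mathbb T$ form a triangle with angles $A,B,C$, then their sum has squared modulus $1-8\cos A\cos B\cos C$.
This is less than $1$ if and only if no closed semicircle contains them, that is, $0$ lies inside the ideal triangle which they span.
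The automorphism $\zeta\mapsto(z-\zeta)/(1-\overline z\zeta)$ sends $z$ to $0$.
Hence $\Omega$ is the ideal triangle with vertices $\zeta_1,\zeta_2,\zeta_3$, and its hyperbolic area is $\pi$.
\end{proof}

\section{Variance asymptotics to all orders}\label{sec:var}

Let $\Lambda_n:=\sum_{j=1}^n\log\bigl(p_{\hat\gamma_n}(X_j)/p_\gamma(X_j)\bigr)$.
Then $2\Lambda_n$ is the likelihood ratio statistic, which has two degrees of freedom, and $E[\Lambda_n]$ is its Bartlett factor.

\begin{Thm}[closed forms]\label{thm:var}
There is an absolute constant $c>0$ such that, as $n\to\infty$,
\begin{align}
\frac{\Var(\hat\gamma_n)}{4\sigma^2}&=\frac1n\left(\frac2{1+\sqrt{1-4/n}}\right)^3+O(e^{-cn}),\label{eq:var}\\
E[\KL(\gamma,\hat\gamma_n)]&=n\log\frac{(n-1)^2}{n(n-2)}+O(e^{-cn}),\label{eq:risk}\\
E[\Lambda_n]&=n\log\frac{n^n(n-2)^{n-2}}{(n-1)^{2n-2}}+O(e^{-cn}).\label{eq:bartlett}
\end{align}
\end{Thm}

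\begin{Rem}\label{rem:var}
(i) The main term of \eqref{eq:var} contains the cube of the generating function of the Catalan numbers. It equals
\[
\sum_{k\ge0}\frac3{2k+3}\binom{2k+3}k\frac1{n^{k+1}}=\frac1n+\frac3{n^2}+\frac9{n^3}+\frac{28}{n^4}+\frac{90}{n^5}+\cdots .
\]
In particular, $4\sigma^2/\Var(\hat\gamma_n)=n-3-n^{-2}+O(n^{-3})$.\\
(ii) The expected excess of the maximized log-likelihood over the log-likelihood of $\hat\gamma_n$ on a fresh sample of size $n$ is
\[
E[\Lambda_n]+nE[\KL(\gamma,\hat\gamma_n)]=2n\log\frac{n-1}{n-2}+O(ne^{-cn}).
\]
This is the finite-sample form of Akaike's penalty for the Cauchy model.\\
(iii) The formulas are not identities. For $n=4$, the left hand side of \eqref{eq:var} is $1$ and the main term is $2$.
Our proof gives a very small value of $c$, and we have not determined the best one.
\end{Rem}

By Proposition \ref{prop:law}, all three quantities are integrals of a small ball probability, which we now evaluate.
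For an integer $m\ge100$ and $\tau\ge0$, let
\[
N:=m+\tau,\qquad a:=1/N,\qquad q(u):=P\left(|\eta_1+\dots+\eta_m+\tau\sqrt u|<1\right),
\]
where the $\eta_j$ are i.i.d.\ with law $C^*(\sqrt u)$.
In the rest of this section, all implied constants are absolute, and $c>0$ may decrease from line to line.

\begin{Prop}\label{prop:int}
(i) $\displaystyle\int_0^1\frac{q(u)}{1-u}\,du=-\log(1-a^2)+O(e^{-cN})$.\\
(ii) Let $\tau=0$, and define $\kappa\in(0,1)$ by $\kappa+1/\kappa=m-1$. Then
\[
\int_0^1\frac{q(u)}{(1-u)^2}\,du=\frac{\kappa^2}{1+\kappa}+O(e^{-cm}).
\]
\end{Prop}

The proof treats $z$ and $\overline z$ as independent variables and turns the integral into a residue at $u=1$.
At that point $C^*(\sqrt u)$ degenerates to a point mass, so at most one of the $m$ steps contributes.

Let $B_r:=\{(z,w)\in\mathbb C^2:|z|,|w|<r\}$, let $\Gamma$ be the torus $|z|=|w|=1/8$, and let
\[
L(s,t):=-\log\left(1-\frac{a^2}{st}\right)=\sum_{\nu\ge1}\frac{a^{2\nu}}{\nu(st)^\nu},\qquad |st|>a^2 .
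\]
The next lemma is a form of the transformation law for residues in two variables.

\begin{Lem}\label{lem:res}
Let $D$ be holomorphic on $B_1$ with $|D|\le1/100$ on $B_{1/2}$.
Let $D^*(z,w):=\overline{D(\overline w,\overline z)}$, $F:=z+D$ and $F^*:=w+D^*$.
Then, for every holomorphic function $h$ on $\mathbb D$,
\[
\frac1\pi\int_{|z|<1/4}\mathbf 1_{\{|F(z,\overline z)|<a\}}\,h(|z|^2)\,dA(z)
=\frac1{(2\pi i)^2}\int_\Gamma L(F,F^*)\,h(zw)\,dz\,dw .
\]
\end{Lem}

\begin{proof}
By Cauchy's estimates, $(D,D^*)$ is Lipschitz on $\overline{B_{1/4}}$ with constant $2/25$ in the maximum norm.
Hence $\Phi:=(F,F^*)$ is biholomorphic from $B_{1/4}$ onto its image, and the image contains $B_{1/5}$ by the Banach fixed point theorem.
On $B_{1/5}$, write
\[
W(s,t):=\left(\frac{h(zw)}{\det\Phi'(z,w)}\right)\Big|_{(z,w)=\Phi^{-1}(s,t)}=\sum_{k,l\ge0}W_{kl}\,s^kt^l .
\]
The map $\Phi$ commutes with $(z,w)\mapsto(\overline w,\overline z)$.
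Therefore $\Phi^{-1}(s,\overline s)$ has the form $(z,\overline z)$, and the real Jacobian of $z\mapsto F(z,\overline z)$ is $|F_z|^2-|F_w|^2=\det\Phi'(z,\overline z)>0$.
So the left hand side equals
\[
\frac1\pi\int_{|s|<a}W(s,\overline s)\,dA(s)=\sum_{k\ge0}W_{kk}\frac{a^{2k+2}}{k+1}.
\]
The right hand side is $(2\pi i)^{-2}\int_{\Phi(\Gamma)}LW\,ds\,dt$.
The linear homotopy from $\Phi|_\Gamma$ to the identity stays in $\{1/10<|s|,|t|<1/5\}$, where $LW$ is holomorphic because $a\le1/100$.
Hence we may replace $\Phi(\Gamma)$ by $\Gamma$.
Termwise integration then gives the same series.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:int}]
Let $h(u)$ be $(1-u)^{-1}$ or $(1-u)^{-2}$.
For $(z,w)\in B_1$, let
\[
\xi_j:=\frac{z-\zeta_j}{1-w\zeta_j},\qquad\text{so that}\qquad \xi_j^{-1}=\frac{w-\overline{\zeta_j}}{1-z\overline{\zeta_j}} .
\]
By the mean value property,
\begin{equation}\label{eq:moments}
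E[\xi_j^k]=z^k,\qquad E[\xi_j^{-k}]=w^k,\qquad k\ge0 .
\end{equation}
Let $D:=a\sum_{j\le m}(\xi_j-z)$.
In the notation of Lemma \ref{lem:res}, $D^*=a\sum_{j\le m}(\xi_j^{-1}-w)$ and $F=a(\sum_{j\le m}\xi_j+\tau z)$.
In particular, $P(|F(z,\overline z)|<a)=q(|z|^2)$.

\smallskip
\emph{Step 1: passing to the torus.}
We have
\[
D=-(1-zw)\sum_{k\ge1}w^{k-1}\,a\sum_{j\le m}\zeta_j^k .
\]
Let $\mathcal E$ be the event that $|a\sum_{j\le m}\zeta_j^k|\le1/500$ for $1\le k\le10$.
On $\mathcal E$, we have $|D|\le\frac54(\frac2{500}+2^{-9})<\frac1{100}$ on $B_{1/2}$.
By Hoeffding's inequality and $m\le N$, $P(\mathcal E^c)=O(e^{-c_0N})$ for an absolute constant $c_0>0$.
By \eqref{eq:chernoff}, $\int_{1/16}^1qh\,du=O(e^{-cN})$.
The integral $\int_0^{1/16}qh\,du$ is the expectation of the left hand side in Lemma \ref{lem:res}, which is bounded by an absolute constant.
Hence
\begin{equation}\label{eq:step1}
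\int_0^1qh\,du=\frac1{(2\pi i)^2}\int_\Gamma E[L(F,F^*)\mathbf 1_{\mathcal E}]\,h(zw)\,dz\,dw+O(e^{-cN}).
\end{equation}

\smallskip
\emph{Step 2: removing the event $\mathcal E$.}
For $|z|,|w|\ge1/8$ and $|x|,|y|\le1/16$, we have $|L(z+x,w+y)|\le1$ and
\[
L(z+x,w+y)=\sum_{k,l\ge0}\frac{b_{kl}(zw)}{z^kw^l}x^ky^l,\qquad
b_{kl}(u):=\sum_{\nu\ge1}\binom{-\nu}k\binom{-\nu}l\frac{a^{2\nu}}{\nu u^\nu}.
\]
Each $b_{kl}$ is holomorphic on $|u|>a^2$ and is $O(1/u)$ at infinity, with a constant depending on $k$ and $l$.
By Cauchy's estimates,
\begin{equation}\label{eq:coef}
|b_{kl}(zw)z^{-k}w^{-l}|\le16^{k+l},\qquad |z|,|w|\ge1/8 .
\end{equation}
Let $L_M$ be the sum of the terms with $k+l\le M$, evaluated at $x=D$ and $y=D^*$.
Let $(z,w)\in\Gamma$.
On $\mathcal E$, \eqref{eq:coef} gives $L(F,F^*)-L_M=O(2^{-M})$.
We always have $|D|,|D^*|\le2$, so that $L_M=O(64^M)$.
Choose $M:=\lceil c_0N/10\rceil$. Then, uniformly on $\Gamma$,
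\begin{equation}\label{eq:step2}
E[L(F,F^*)\mathbf 1_{\mathcal E}]=E[L_M]+O(e^{-cN}).
\end{equation}

\smallskip
\emph{Step 3: moving the contour.}
The product $D^k(D^*)^l$ is a linear combination of the terms
$z^{k-|\alpha|}w^{l-|\beta|}\prod_j\xi_j^{\alpha_j-\beta_j}$,
where $\alpha$ and $\beta$ are multi-indices.
By \eqref{eq:moments} and independence, such a term has expectation $z^kw^l(zw)^{-\sum_j\min\{\alpha_j,\beta_j\}}$.
Hence
\[
E[D^k(D^*)^l]=z^kw^l\,e_{kl}(zw),
\]
where $e_{kl}(u)$ is a polynomial in $1/u$.
Thus $E[L_M]=H(zw)$, where
\[
H(u):=\sum_{k+l\le M}b_{kl}(u)\,e_{kl}(u).
\]
The function $H$ is holomorphic on the whole of $|u|>a^2$ and vanishes at infinity.
By \eqref{eq:step1}, \eqref{eq:step2}, the substitution $u=zw$ and the residue theorem,
\begin{align}
\int_0^1qh\,du&=\frac1{2\pi i}\int_{|u|=1/64}Hh\,du+O(e^{-cN})\notag\\
&=-\operatorname*{Res}_{u=1}(Hh)+O(e^{-cN}).\label{eq:step3}
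\end{align}
The main term is $H(1)$ in case (i) and $-H'(1)$ in case (ii).

\smallskip
\emph{Step 4: the moments near $u=1$.}
Take $z=w=r\in(0,1)$.
Then $\xi_j$ follows $C^*(r)$ and $\xi_j^{-1}=\overline{\xi_j}$.
Let $d_{kl}:=E[(\xi_1-r)^k(\overline{\xi_1}-r)^l]$.
This is zero if exactly one of $k,l$ is zero.
If $k,l\ge1$, then the form of $K_r$ gives
\[
d_{kl}=(1-r^2)\int(\zeta-r)^{k-1}(\overline\zeta-r)^{l-1}\,d\omega(\zeta).
\]
It follows that $e_{00}=1$ and $e_{k0}=e_{0k}=0$ for $k\ge1$.
In the multinomial expansion of $E[D^k\overline D^{\,l}]$, the terms involving two or more indices $j$ vanish to second order at $r=1$.
The remaining terms add up to $ma^{k+l}d_{kl}$.
Hence, for $k,l\ge1$,
\[
e_{kl}(1)=0,\qquad -e_{kl}'(1)=ma^{k+l}\int\frac{(\zeta-1)^k(\overline\zeta-1)^l}{|\zeta-1|^2}\,d\omega(\zeta).
\]
In particular, $H(1)=b_{00}(1)=-\log(1-a^2)$. This proves (i).

\smallskip
\emph{Step 5: summation.}
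Let $\tau=0$, so that $ma=1$.
Let $x:=a(\zeta-1)$ and
\begin{align*}
R(\zeta)&:=\sum_{k,l\ge1}b_{kl}(1)x^k\overline x^{\,l}\\
&=L(1+x,1+\overline x)-L(1+x,1)-L(1,1+\overline x)+L(1,1).
\end{align*}
By Step 4, \eqref{eq:coef} and $32a<1/3$,
\begin{equation}\label{eq:step5}
-H'(1)=\frac{a^2}{1-a^2}+m\int\frac{R(\zeta)}{|\zeta-1|^2}\,d\omega(\zeta)+O(m2^{-M}).
\end{equation}
For $\zeta\in\mathbb T$,
\[
|1+x|^2-a^2=a(1-a)(m-1+\zeta+\overline\zeta)=\frac{a(1-a)}\kappa|1+\kappa\zeta|^2 .
\]
Therefore
\begin{align*}
R(\zeta)&=\log\frac{|1+x-a^2|^2}{(|1+x|^2-a^2)(1-a^2)}\\
&=2\log|1-a-a^2+a\zeta|-2\log|1+\kappa\zeta|+\text{const}.
\end{align*}
The last expression extends $R$ harmonically to a neighborhood of $\overline{\mathbb D}$.
On $\mathbb T$ we have $R=O(|\zeta-1|^2)$ and $|\zeta-1|\le2|\zeta-r|$.
By dominated convergence and the Poisson formula,
\[
\int\frac{R(\zeta)}{|\zeta-1|^2}\,d\omega(\zeta)=\lim_{r\to1-0}\frac{R(r)}{1-r^2}=\frac\kappa{1+\kappa}-\frac a{1-a^2}.
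\]
Since $m\kappa=1+\kappa+\kappa^2$, the main term of \eqref{eq:step5} is
$\frac{m\kappa}{1+\kappa}-1=\frac{\kappa^2}{1+\kappa}$.
With \eqref{eq:step3}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $m=n-1$.
Then $n\kappa=(1+\kappa)^2$, so $1+\kappa=2/(1+\sqrt{1-4/n})$.
By \eqref{eq:isotropic}, \eqref{eq:layer}, Theorem \ref{thm:law} and Proposition \ref{prop:int} (ii),
\[
\frac{\Var(\hat\gamma_n)}{4\sigma^2}=\frac{n\kappa^2}{1+\kappa}+O(e^{-cn})=\frac{(1+\kappa)^3}n+O(e^{-cn}).
\]
This is \eqref{eq:var}.
Similarly, Propositions \ref{prop:law} and \ref{prop:int} (i) give, uniformly in $\tau\ge0$,
\begin{equation}\label{eq:tau}
E\left[-\log(1-|Z_{n,\tau}|^2)\right]=-n\log\left(1-\frac1{(m+\tau)^2}\right)+O(e^{-c(m+\tau)}).
\end{equation}
By \eqref{eq:KL}, the case $\tau=0$ is \eqref{eq:risk}.

We turn to \eqref{eq:bartlett}.
Let $\Lambda(\tau):=\max_z\ell_\tau(z)$, so that $\Lambda(0)=\Lambda_n$.
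As a maximum of affine functions of $\tau$, it is convex, with subgradient $\log(1-|Z_{n,\tau}|^2)$ at each $\tau\ge0$.
Since $\Lambda(\tau)\ge\ell_\tau(0)=0$, we have $-\tau\log(1-|Z_{n,\tau}|^2)\le\Lambda(0)$.
Hence $Z_{n,\tau}\to0$ and $0\le\Lambda(\tau)\le\ell_0(Z_{n,\tau})\to0$ as $\tau\to\infty$.
Therefore
\[
\Lambda_n=-\int_0^\infty\log(1-|Z_{n,\tau}|^2)\,d\tau .
\]
We take expectations and use \eqref{eq:tau} together with
\[
-\int_m^\infty\log(1-y^{-2})\,dy=\log\frac{(m+1)^{m+1}(m-1)^{m-1}}{m^{2m}}.
\]
This gives \eqref{eq:bartlett}.
\end{proof}

\section{Large deviations}\label{sec:ldp}

For $0\le r<1$ and $\eta$ following $C^*(r)$, let
\[
I(r):=-\min_{\lambda\in\mathbb R}\log E\left[e^{-\lambda\Re\eta}\right].
\]
By convexity and the symmetry $\eta\mapsto\overline\eta$,
\[
I(\rho(\theta,\gamma))=-\inf_{\lambda_1,\lambda_2\in\mathbb R}\log E\left[\exp\left(\lambda_1\Re\phi_\theta(X_1)+\lambda_2\Im\phi_\theta(X_1)\right)\right].
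\]
In \cite[Section 3]{AOO3}, it is conjectured that this is the rate function of the MLE, and suggested that it is also the decay rate of its density.
Both statements are true.

\begin{Thm}[rate function]\label{thm:ldp}
Let $0<r<1$ and $x=r^2/(1-r^2)$.\\
(i) The limit $\lim_{n\to\infty}e^{nI(r)}P(\rho(\hat\gamma_n,\gamma)>r)$ exists in $(0,+\infty)$.\\
(ii) The sequence $(\hat\gamma_n)_n$ satisfies the large deviation principle on $\mathbb H$ with the good rate function $\theta\mapsto I(\rho(\theta,\gamma))$.\\
(iii) For $n\ge3$, $\chi_n$ has a real-analytic non-increasing density $f_n$ on $[0,+\infty)$, and $\lim_{n\to\infty}\frac1n\log f_n(x)=-I(r)$.\\
(iv) $-\frac12\log(1-r^2)\le I(r)<-\log(1-r^2)$.
\end{Thm}

As noted in \cite[Section 3]{AOO3}, the conjectured approximation \cite[(18)]{McC} would make the rate equal to the Kullback--Leibler divergence \eqref{eq:KL}.
By (iii) and (iv), this equality fails at every $x>0$.

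We use the following case of Stone's local limit theorem \cite{Sto}.
Let $S_m$ be a sum of $m$ i.i.d.\ centered random vectors in $\mathbb R^2$ with nonsingular covariance matrix $\Sigma$, whose characteristic function has modulus less than one away from the origin.
Then $2\pi m\sqrt{\det\Sigma}\,P(S_m\in\cdot\,)$ converges vaguely to the Lebesgue measure.

\begin{proof}
The function $E[e^{-\lambda\Re\eta}]$ is continuous in $(r,\lambda)$, and tends to infinity as $|\lambda|\to\infty$, locally uniformly in $r$.
Hence the minimum is attained and $I$ is continuous.
For $r>0$, the minimizer $\lambda_r$ is positive since $E[\Re\eta]=r$.
Since $\Re\frac{r-\zeta}{1-r\zeta}$ is strictly increasing in $r$ for $\zeta\in\mathbb T\setminus\{\pm1\}$, it follows that $I$ is strictly increasing, with $I(0)=0$.

We first show (iv). The lower bound is \eqref{eq:mgf}.
The function $e^{-\lambda_r\Re\zeta}K_r(\zeta)$ is not constant on $\mathbb T$. By Jensen's inequality,
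\[
-I(r)=\log\int e^{-\lambda_r\Re\zeta}K_r(\zeta)\,d\omega(\zeta)>\int\log K_r\,d\omega=\log(1-r^2).
\]

We show (i).
Let $\widetilde E$ be the expectation under which the $\eta_j$ are i.i.d.\ with law $e^{I(r)-\lambda_r\Re\zeta}K_r(\zeta)\,d\omega(\zeta)$.
This law is centered, and all its one-dimensional projections have densities, so Stone's theorem applies.
With $S_m=\eta_1+\dots+\eta_m$,
\[
e^{mI(r)}P(|S_m|<1)=\widetilde E\left[e^{\lambda_r\Re S_m}\mathbf 1_{\{|S_m|<1\}}\right]\sim\frac{\int_{\mathbb D}e^{\lambda_r\Re y}\,dA(y)}{2\pi m\sqrt{\det\Sigma}} .
\]
Now (i) follows from \eqref{eq:law}.

We show (ii).
The upper bound for closed sets follows from (i) and the continuity of $I$.
For $0<r_1<r_2<1$, (i) and strict monotonicity give $\frac1n\log P(r_1<|Z_n|\le r_2)\to-I(r_1)$.
By rotation invariance, the same limit holds for every sector of this annulus.
This gives the lower bound for open sets.
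The level sets are compact by (iv).

We show (iii).
The right hand side of \eqref{eq:law} equals
\[
n\,E\Bigl[\mathbf 1_{\{|\zeta_1+\dots+\zeta_{n-1}|<1\}}\prod_{j<n}\frac{1-r^2}{(1-r\zeta_j)(1-r\overline{\zeta_j})}\Bigr].
\]
This is an even holomorphic function of $r\in\mathbb D$, and so an analytic function of $r^2=x/(1+x)$.
Since $P(Z_n=0)=0$, $\chi_n$ has a real-analytic density $f_n$ on $[0,+\infty)$.
By rotation invariance and equivariance, the MLE from a $C^*(r)$ sample has a continuous density on $\mathbb D$, whose value at $0$ is $f_n(x)/\pi$.
Thus, for $0\le r<1$,
\[
f_n(x)=\lim_{\varepsilon\to+0}\varepsilon^{-2}E\Bigl[\mathbf 1_{\{|Z_n|<\varepsilon\}}\prod_{j=1}^nK_r(\zeta_j)\Bigr].
\]
The case $r=0$ shows that the measures $\varepsilon^{-2}\mathbf 1_{\{|Z_n|<\varepsilon\}}\,\omega^{\otimes n}$ have bounded mass.
Let $\pi_n$ be a weak limit point as $\varepsilon\to+0$.
Then $f_n(x)=\int\prod_jK_r(\zeta_j)\,d\pi_n$, and by the likelihood equation $\pi_n$ is supported on $\{\sum_j\zeta_j=0\}$.
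On this set, $\sum_j\log K_r(\zeta_j)$ is concave in hyperbolic arc length and has derivative zero at $r=0$.
Hence $f_n$ is non-increasing. For $0<\varepsilon<x$, it follows that
\[
P(x<\chi_n\le x+\varepsilon)\le\varepsilon f_n(x)\le P(\chi_n>x-\varepsilon).
\]
The limit in (iii) now follows from (i), since $I$ is continuous and strictly increasing.
\end{proof}

\section{Unbiased estimation}\label{sec:unb}

We call a complex-valued statistic unbiased if it is integrable with expectation $\gamma$ for every $\gamma\in\mathbb H$.
In \cite[Section 7]{AOO2}, the asymptotic variance is minimized over power means.
Here we minimize the exact variance over all unbiased estimators.

\subsection{Results}

Let $dw$ be the uniform probability measure on the simplex $\Delta:=\{w\in[0,1]^n:\sum_jw_j=1\}$.
We average \eqref{eq:Q} over all choices of weights:
\[
\widetilde Q_n(\theta):=\overline\theta+\int_\Delta\Bigl(\sum_{j=1}^n\frac{w_j}{X_j-\overline\theta}\Bigr)^{-1}dw,\qquad\theta\in\mathbb H .
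\]

\begin{Thm}[sharp variance bound]\label{thm:bound}
(i) If $n\le2$, then no unbiased estimator has finite variance.\\
(ii) Let $n\ge3$. Then $\widetilde Q_n(\theta)$ is unbiased for every $\theta\in\mathbb H$.
At each parameter $\gamma$, every unbiased estimator $T$ satisfies
\[
\Var(T)\ge\frac{4\sigma^2}{n-2},
\]
with equality if and only if $T=\widetilde Q_n(\gamma)$ almost surely.
No unbiased estimator attains the bound at every $\gamma$.
\end{Thm}

Thus an unbiased estimator tuned to the true parameter achieves the effective sample size $n-2$.
By Remark \ref{rem:var} (i), the MLE achieves $n-3+O(n^{-2})$ at all parameters simultaneously.

If an explicit formula is required, we can replace the unknown $\theta$ in the harmonic mean by the current estimate.
Let $v_4:=1$, and for $n\ge5$ define $v_n>0$ and $s_n$ by
\[
v_n(1+v_n)=v_{n-1},\qquad s_n:=\frac{v_n}{1+v_n}.
\]
Let $T_4:=\hat\gamma_4$, which is explicit \cite{Fer}, and define $T_n$ for $n\ge5$ by
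\[
\frac1{T_n-\overline{T_{n-1}}}=\frac{1-s_n}{T_{n-1}-\overline{T_{n-1}}}+\frac{s_n}{X_n-\overline{T_{n-1}}}.
\]

\begin{Thm}[recursive harmonic mean]\label{thm:rec}
For every $n\ge4$, $T_n$ is unbiased and $\Var(T_n)=4\sigma^2v_n$ at every $\gamma$.
Moreover, $1/v_n=n-\log n+O(1)$.
\end{Thm}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Fix $\gamma$ and let $T$ be unbiased. Then
\[
E\Bigl[T\prod_{j=1}^n\frac{1-zy}{(1-z\overline{\zeta_j})(1-y\zeta_j)}\Bigr]=\phi_\gamma^{-1}(z)
\]
whenever $z\in\mathbb D$ and $y=\overline z$.
Both sides are holomorphic in $(z,y)\in\mathbb D^2$, so the identity holds on $\mathbb D^2$.
We put $y=0$.
Let $h_k$ be the sum of all monomials of degree $k$ in $\zeta_1,\dots,\zeta_n$.
Comparing coefficients with \eqref{eq:inverse}, we get $E[T\,\overline{h_k}]=2\sigma i$ for $k\ge1$.
The $h_k$, $k\ge0$, are orthogonal, and $E[|h_k|^2]=N_k:=\binom{n+k-1}k$.
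By Bessel's inequality,
\[
\Var(T)\ge4\sigma^2\sum_{k\ge1}\frac1{N_k}.
\]
The series diverges for $n\le2$, which proves (i).
For $n\ge3$, we have $1/N_k=(n-1)\int_0^1u^k(1-u)^{n-2}du$, so the sum is $1/(n-2)$.

Equality holds if and only if $T$ is the $L^2$ sum $T^*:=\gamma+2\sigma i\sum_{k\ge1}h_k/N_k$.
If the $\zeta_j$ follow $C^*(z)$, then $h_k$ has expectation $N_kz^k$.
Since $K_z$ is bounded, \eqref{eq:inverse} shows that $T^*$ is unbiased.
Dirichlet's integral gives $\int_\Delta(\sum_jw_j\zeta_j)^kdw=h_k/N_k$.
By Abel summation, and since $\zeta_j\ne1$ for all $j$,
\[
T^*=\lim_{s\to1-0}\int_\Delta\phi_\gamma^{-1}\Bigl(s\sum_jw_j\zeta_j\Bigr)dw=\widetilde Q_n(\gamma)\quad\text{a.s.}
\]
As $\gamma$ was arbitrary, every $\widetilde Q_n(\theta)$ is unbiased.

An estimator attaining the bound everywhere would equal $\widetilde Q_n(ki)$ almost surely for every integer $k\ge1$.
As $k\to\infty$, $\widetilde Q_n(ki)$ tends to the arithmetic mean, which is not unbiased.
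\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
The recursion is equivalent to
\[
\phi_{T_{n-1}}(T_n)=s_n\,\phi_{T_{n-1}}(X_n).
\]
Hence $T_n\in\mathbb H$.
For an automorphism $g$ of $\mathbb H$, $\phi_{g(\theta)}\circ g$ is a unimodular multiple of $\phi_\theta$.
By induction, $T_n$ is M\"obius equivariant, and so $\phi_\gamma(T_n)$ has a rotation invariant law.
By \eqref{eq:isotropic}, it suffices to show that $E[\chi(T_n,\gamma)]=v_n$.
For $n=4$, this is Corollary \ref{cor:law} (iii).

Let $n\ge5$ and $y:=\phi_{T_{n-1}}(\gamma)$.
Given $T_{n-1}$, the variable $\eta:=\phi_{T_{n-1}}(X_n)$ follows $C^*(y)$, and
\[
\chi(T_n,\gamma)=\frac{|s_n\eta-y|^2}{(1-s_n^2)(1-|y|^2)} .
\]
The conditional expectation of the numerator is $s_n^2(1-|y|^2)+(1-s_n)^2|y|^2$.
Since $\chi(T_{n-1},\gamma)=|y|^2/(1-|y|^2)$, the induction hypothesis gives
\[
E[\chi(T_n,\gamma)]=\frac{s_n^2+(1-s_n)^2v_{n-1}}{1-s_n^2}=\frac{v_n^2+v_{n-1}}{1+2v_n}=v_n .
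\]

Finally, $1/v_n-1/v_{n-1}=1-s_n\in(1/2,1)$.
Hence $s_n=O(1/n)$, and so $1/v_n=n+O(\log n)$.
It follows that $s_n=1/n+O(n^{-2}\log n)$, and summing again gives $1/v_n=n-\log n+O(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AOO1} Y. Akaoka, K. Okamura and Y. Otobe, Limit theorems for quasi-arithmetic means of random variables with applications to point estimations for the Cauchy distribution, arXiv:2104.06110.

\bibitem{AOO2} Y. Akaoka, K. Okamura and Y. Otobe, Properties of complex-valued power means of random variables and their applications, arXiv:2207.09694.

\bibitem{AOO3} Y. Akaoka, K. Okamura and Y. Otobe, Bahadur efficiency of the maximum likelihood estimator and one-step estimator for quasi-arithmetic means of the Cauchy distribution, arXiv:2104.06112.

\bibitem{Ama} S. Amari, Natural gradient works efficiently in learning, Neural Comput. 10 (1998), 251--276.

\bibitem{AMR} C. Auderset, C. Mazza and E. A. Ruh, Angular Gaussian and Cauchy estimation, J. Multivariate Anal. 93 (2005), 180--197.

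\bibitem{Bar} E. W. Barankin, Locally best unbiased estimates, Ann. Math. Statist. 20 (1949), 477--501.

\bibitem{Ber} O. Bernardi, A short proof of Rayleigh's theorem with extensions, Amer. Math. Monthly 120 (2013), 362--364.

\bibitem{Bha} A. Bhattacharyya, On some analogues of the amount of information and their use in statistical estimation, Sankhy\=a 8 (1946), 1--14.

\bibitem{Bon} S. Bonnabel, Stochastic gradient descent on Riemannian manifolds, IEEE Trans. Automat. Control 58 (2013), 2217--2229.

\bibitem{Car} B. C. Carlson, Special Functions of Applied Mathematics, Academic Press, 1977.

\bibitem{CN} F. Chyzak and F. Nielsen, A closed-form formula for the Kullback--Leibler divergence between Cauchy distributions, arXiv:1905.10965.

\bibitem{Cop} J. B. Copas, On the unimodality of the likelihood for the Cauchy distribution, Biometrika 62 (1975), 701--704.

\bibitem{DE} A. Douady and C. J. Earle, Conformally natural extension of homeomorphisms of the circle, Acta Math. 157 (1986), 23--48.

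\bibitem{Fer} T. S. Ferguson, Maximum likelihood estimates of the parameters of the Cauchy distribution for samples of size 3 and 4, J. Amer. Statist. Assoc. 73 (1978), 211--213.

\bibitem{HBA} G. Haas, L. Bain and C. Antle, Inferences for the Cauchy distribution based on maximum likelihood estimators, Biometrika 57 (1970), 403--408.

\bibitem{HA} G. Hillier and M. Armstrong, The density of the maximum likelihood estimator, Econometrica 67 (1999), 1459--1470.

\bibitem{KT} J. T. Kent and D. E. Tyler, Maximum likelihood estimation for the wrapped Cauchy distribution, J. Appl. Statist. 15 (1988), 247--254.

\bibitem{Klu} J. C. Kluyver, A local probability problem, Nederl. Akad. Wetensch. Proc. 8 (1906), 341--350.

\bibitem{McC} P. McCullagh, M\"obius transformation and Cauchy parameter estimation, Ann. Statist. 24 (1996), 787--808.

\bibitem{OO} K. Okamura and Y. Otobe, Characterizations of the maximum likelihood estimator of the Cauchy distribution, arXiv:2104.06130.

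\bibitem{Sko} I. M. Skovgaard, On the density of minimum contrast estimators, Ann. Statist. 18 (1990), 779--789.

\bibitem{Sto} C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, Ann. Math. Statist. 36 (1965), 546--551.

\bibitem{Vrb} J. Vrbik, Sampling distribution of ML estimators: Cauchy example, The Mathematica Journal 13 (2011).

\bibitem{Wey} H. Weyl, Mean motion, Amer. J. Math. 60 (1938), 889--896.

\end{thebibliography}

\end{document}
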